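# GENERALIZED GRADIENTS AND THE DIRECTIONS OF UNIVERSAL DIFFERENTIABILITY SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the subsets of $R^n$, $n\ge2$, from which the generalized gradient of every Lipschitz function can be computed. For $G_\delta$ sets invariant under a dense group of translations a complete description is given, direction by direction. In particular, such a set contains a point of differentiability of every Lipschitz function if and only if the directions in which it can be traversed are not covered by countably many graphs of differences of convex functions. Each half of this criterion has a form that requires no invariance. It is also shown that every set of positive measure has a subset of Hausdorff dimension at most one which contains a point of differentiability of every Lipschitz function. This answers a question of Godefroy.

**Introduction.** Clarke's generalized gradient [2] is built from the ordinary gradients of a Lipschitz function, and it does not change when the gradients on a set of measure 0 are ignored [2, (1.11)]. Much more can be ignored. Preiss [10] found null sets of type $G_\delta$ in the plane which contain a point of differentiability of every Lipschitz function, and on which the gradients still give the mean value estimates. Sets that contain a point of differentiability of every Lipschitz function are now called *universal*. They can be compact and of dimension one [5], [7], and their structure is delicate [3].

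One would like to recognize such sets from their geometry. The sufficient conditions used in [5], [7], [10] call for curves in all directions near a given one. The condition of Maleva and Preiss [9] for a set not to be universal requires, roughly speaking, that at each point the available directions be confined to a hyperplane. Between the two there is a wide gap.

We close this gap for $G_\delta$ sets invariant under a dense group of translations (Theorem (4.1)). The threshold comes from the fact that the generalized directional derivative is convex in the direction. Such a set is universal exactly when every sublinear function is differentiable at one of the directions in which the set can be traversed. In the plane this means that these directions, which form a closed set, are uncountable. In $R^3$ a $C^1$ arc of directions may be enough, while a $C^2$ arc never is. The sufficiency (§2) holds for all $G_\delta$ sets, and the necessity (§3) gives a restriction on all universal $F_\sigma$ sets (§4). We do not characterize arbitrary universal sets. In §5 the method is applied inside sets of positive measure.

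1\. **Passable directions.** We assume $n\ge2$. Lebesgue measure in any dimension is denoted $\mu$, the closed unit ball $\mathbb B$, and the unit sphere $S^{n-1}$. The supremum of the empty set is $-\infty$. For a Lipschitz function $f:R^n\to R$, let $\Omega_f$ be the set where $\nabla f$ exists. The generalized gradient $\partial f$ and the generalized directional derivative $f^\circ$ satisfy [2, (1.4), (1.6)]

$$f^\circ(x;v)=\max\{\zeta\cdot v:\zeta\in\partial f(x)\}=\limsup_{y\to x,\ y\in\Omega_f}\nabla f(y)\cdot v. \tag{1.1}$$

(1.2) DEFINITION. A set $A\subset R^n$ is *universal* if it meets $\Omega_f$ for every Lipschitz $f$. We denote by $V(A)$ the set of unit vectors $v$ such that, for every Lipschitz $f$ and every open ball $B$,

$$\sup\{\nabla f(y)\cdot v:y\in A\cap B\cap\Omega_f\}=\sup\{\nabla f(y)\cdot v:y\in B\cap\Omega_f\}.$$

Thus $v\in V(A)$ iff the points $y$ in (1.1) may always be restricted to $A$, and $V(A)=S^{n-1}$ iff $\partial f(x)$ is always the convex hull of the limits of gradients taken in $A$. If $V(A)$ is nonempty, then $A$ is universal.

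(1.3) DEFINITION. Let $U$ be open and $v$ a unit vector. The *cost* of a curve $\gamma$, parametrized by arc length, is

$$\int|\gamma'(t)-v|\,dt+\mu\{t:\gamma(t)\notin U\}.$$

We say $v$ is *passable* for $U$ if, for all $a\in R^n$ and $t>0$, there are curves from $a$ to $a+tv$ of arbitrarily small cost. For any set $A$, we denote by $D(A)$ the set of $v$ that are passable for every open set containing $A$.

The set $D(A)$ increases with $A$. It is symmetric and closed, as one sees by reversing curves and by appending short segments to them. If $A$ contains a family of lines parallel to $v$ with dense union, then $v\in D(A)$.

For a function $g$ on an interval, $Mg(s)$ will be the supremum of the averages of $|g|$ over subintervals containing $s$. The operator $M$ is of weak type $(1,1)$ and bounded on $L^2$, with absolute constants [12, Chapter I].

(1.4) LEMMA. *Let $v$ be passable for $U$. Given $x$, $r>0$ and $\theta>0$, there is a Lipschitz map $w:[-r,r]\to R^n$ with $w(\pm r)=0$ and $|w'|\le\theta$ such that $x+tv+w(t)\in U$ outside a set of $t$ of measure less than $\theta r$.*

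PROOF. Take a curve from $x-rv$ to $x+rv$ of cost less than $\eta$. Its length lies between $2r$ and $2r+\eta$. Parametrize it with constant speed on $[-r,r]$ and write it as $x+tv+u(t)$. Then $\int|u'|<2\eta$, and the time spent outside $U$ is less than $\eta$. The map $u$ is Lipschitz with constant $\theta$ on the set $\{Mu'\le\theta\}\cup\{\pm r\}$, whose complement has measure $O(\eta/\theta)$. Let $w$ agree with $u$ on the closure of this set and be affine on the complementary intervals, and take $\eta$ small. Q.E.D.

(1.5) PROPOSITION. *For every set $A$, $V(A)\subset D(A)$.*

PROOF. Let $v$ not be passable for an open set $U\supset A$, and let $a$, $t$ show this. Define $f(y)$ as the infimum of the costs of curves from $a$ to $y$. Then $f$ is Lipschitz with constant 3, and $\nabla f\cdot v\le0$ on $U\cap\Omega_f$. But $f(a+tv)>0=f(a)$, so $f^\circ(\cdot\,;v)$ is positive somewhere. Q.E.D.

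This $f$ is a variant of the width functions of [1]. We shall see that the inclusion can be strict, and the next notion accounts for the difference.

(1.6) DEFINITION. A set $D\subset S^{n-1}$ is *thin* if some sublinear function on $R^n$ is nondifferentiable at every point of $D$. The *kernel* $D^*$ of a closed set $D$ consists of the unit vectors $v$ such that $D\cap\Sigma$ is not thin for any neighborhood $\Sigma$ of $v$.

(1.7) LEMMA. *A countable union of thin sets is thin. If $D$ is closed, then $D\setminus D^*$ is thin, $D^*$ is empty iff $D$ is thin, and every sublinear function is differentiable at the points of a dense subset of $D^*$.*

PROOF. A sum of convex functions is nondifferentiable wherever one summand is. A convergent series of positive multiples of the given functions therefore proves the first assertion. The next two follow, since $D\setminus D^*$ is a countable union of relatively open thin sets. Finally, suppose a sublinear function is nondifferentiable throughout $D^*\cap\Sigma$, with $\Sigma$ open. Then $D\cap\Sigma$ is thin, so $\Sigma$ misses $D^*$. Q.E.D.

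REMARK. Zajíček [13] proved that a subset of $R^m$ lies in the nondifferentiability set of a convex function iff it is covered by countably many hypersurfaces, each the graph in suitable coordinates of a difference of two Lipschitz convex functions. Hence $D$ is thin iff its central projections onto affine hyperplanes can be so covered. The sphere is its own kernel, by Rademacher's theorem. For $n=2$, thin means countable, and $D^*$ is the perfect kernel of $D$.

For $n=3$, consider the directions of the vectors $(t,\psi(t),1)$, $0\le t\le1$. They form a thin set if $\psi$ is $C^2$. They do not if $\psi$ is $C^1$ and $\psi'$ is nowhere differentiable. Otherwise, by Baire's theorem, a subarc would lie on one of Zajíček's curves, and $\psi'$ would have bounded variation on an interval.

2\. **Existence of gradients.** We shall call a Borel set *full* if each of its points is a point of density. Open sets are full, and so is the intersection of two full sets. Full sets that are not open will be needed only in §5.

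(2.1) DEFINITION. Let $W$ be full and $e$ a unit vector. An open set $U$ is *accessible in $W$ along $e$* if the following holds for every $x\in W$ and $\theta>0$. There are arbitrarily small $r>0$ and Lipschitz maps $w$ on $[-r,r]$, with $|w'|\le\theta$ and $|w(\pm r)|<\theta r$, such that $x+te+w(t)\in W\cap U$ outside a set of $t$ of measure less than $\theta r$.

(2.2) THEOREM. *Let $D\subset S^{n-1}$ be closed, let $A$ be the intersection of open sets $U_1,U_2,\dots$, and let $\mathcal W$ be a family of full sets with these properties:*

(a) *Almost every point of each $W\in\mathcal W$ belongs to a member of $\mathcal W$ whose closure lies in $W$.*

(b) *Each $U_j$ is accessible in each $W\in\mathcal W$ along each $e\in D$.*

*Then for every Lipschitz $f$, every $v\in D^*$, every $W\in\mathcal W$ and every open ball $B$, the suprema of $\nabla f\cdot v$ over $A\cap W\cap B\cap\Omega_f$ and over $W\cap B\cap\Omega_f$ are equal.*

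REMARK. The search for an almost maximal directional derivative, and the square root estimate in Lemma (2.4), are due to Preiss [10]. The use of slices of the set of gradients comes from [8]. The new point is that no smooth norm is fixed in advance. At each step its role is played by the support function of the gradients under consideration, and the direction is moved to a point of $D^*$ where that function is differentiable.

For the proof we take $f$ to have Lipschitz constant at most 1. Fix $K\ge13$ such that $\int(Mg)^2\le(K^2/24)\int g^2$ for all $g$. For a unit vector $e$, a number $\lambda$, and $\delta>0$, put

$$q(y;e,\lambda,\delta)=\sup_{0<|t|\le\delta}\left|\frac{f(y+te)-f(y)}t-\lambda\right|,$$

$$\Delta(y;e,\lambda,\delta)=q(y;e,\lambda,\delta)-K\sqrt{(\nabla f(y)\cdot e-\lambda)^+}\qquad(y\in\Omega_f).$$

To a quintuple $T=(W,e,\lambda,\delta,\sigma)$, with $W$ full and $0<\sigma\le3$, we attach

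$$S(T)=\{y\in W\cap\Omega_f:\Delta(y;e,\lambda,\delta)<\sigma\},\qquad \Phi_T(u)=\sup_{y\in S(T)}\nabla f(y)\cdot u.$$

We call $T$ a *trap* if

$$\lambda-(\sigma/4K)^2<\Phi_T(e)\le\lambda .$$

In that case $\Phi_T$ is sublinear with Lipschitz constant at most 1, and $\Delta=q$ on $S(T)$.

(2.3) LEMMA. *Let $T$ be a trap, $x\in S(T)$ and $0<\rho\le\delta$. There is an open ball $O$ about $x$ with the following property. If $|e-e'|+|\lambda-\lambda'|<(\sigma/4K)^2$, then every $y\in W\cap O\cap\Omega_f$ with $\Delta(y;e',\lambda',\rho)\le\sigma/2$ belongs to $S(T)$.*

PROOF. Let $\beta=|e-e'|+|\lambda-\lambda'|$. Replacing $(e',\lambda')$ by $(e,\lambda)$ changes $\Delta$ by at most $\beta+K\sqrt\beta<\sigma/2$. So $\Delta(y;e,\lambda,\rho)<\sigma$. The part of the supremum defining $q$ with $\rho\le|t|\le\delta$ is continuous in $y$ and is less than $\sigma$ at $x$. It remains so on a ball $O$. Q.E.D.

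(2.4) LEMMA. *Let $|p|\le1$, $0<\tau\le\theta\le1/24$ and $0<r\le\rho$, and suppose $q(x;e,p\cdot e,2\rho)\le\tau\theta$. Let*

$$\gamma(t)=x+te+w(t)\quad(|t|\le r),\qquad |w'|\le\theta,\qquad|w(\pm r)|<\tau\theta r.$$

*Suppose $\gamma(t)$ lies in a full set $W$ outside a set of $t$ of measure less than $\tau r/9$. Let $N$ be a null set, and put $F(z)=f(z)-f(x)-p\cdot(z-x)$. Then:*

(1) *There is $y\in(W\cap\Omega_f)\setminus N$ with $\Delta(y;e,p\cdot e,\rho)\le3K\sqrt\theta$ and $\nabla f(y)\cdot e>p\cdot e-4\theta$.*

(2) *If $|F(\gamma(0))|>3\tau r$, then $y$ may be chosen so that, in addition, $(\nabla f(y)-p)\cdot u\ge\tau/8$ for some $u$ with $|u-e|\le\theta$.*

PROOF. Since $W$ is full, Fatou's lemma shows that the hypotheses persist when $\gamma$ is translated by any vector from a suitable set of positive measure. By Fubini's theorem we may therefore assume that $\gamma(t)\in\Omega_f\setminus N$ for almost all $t$.

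Put $\xi=\tau\theta$ and $\psi=F\circ\gamma$. The function $F$ has Lipschitz constant at most 2, so $|\psi(\pm r)|\le3\xi r$. Let $g=\psi'+\kappa$, where $\kappa=3\xi$ if the hypothesis of (2) holds, and $\kappa=3\xi+\tau$ otherwise. In both cases

$$\kappa\le2\theta,\qquad|g|\le3,\qquad\int g\ge0,\qquad\int g^+\ge2\tau r.$$

(In the first case, $\psi$ increases by at least $2\tau r$ over $[-r,0]$ or over $[0,r]$.) It follows that $\int g^2\le6\int g^+$, whence $\int(Mg)^2\le(K^2/4)\int g^+$.

Each of the sets $\{g<\tau/4\}$ and $\{g>0,\ Mg>K\sqrt g\}$ thus contributes at most a quarter of $\int g^+$. Consequently

$$Y=\{g\ge\tau/4,\ Mg\le K\sqrt g\}$$

has measure at least $\tau r/3$. We may then choose $s\in Y$ such that $|s|\le r-\tau r/9$, the point $y=\gamma(s)$ lies in $(W\cap\Omega_f)\setminus N$, and $u=\gamma'(s)$ exists and satisfies $|u-e|\le\theta$. We have $\psi'(s)=(\nabla f(y)-p)\cdot u$, so

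$$(\nabla f(y)-p)\cdot e\ge g(s)-4\theta. \tag{2.5}$$

In case (2) we also have $\psi'(s)\ge\tau/4-3\xi\ge\tau/8$.

It remains to estimate $\Delta$. Let $0<|t|\le\rho$. If $|s+t|\le r$, we compare $y+te$ with $\gamma(s+t)$ and obtain

$$|F(y+te)-F(y)|\le(Mg(s)+4\theta)|t|.$$

Suppose $s+t>r$; the case $s+t<-r$ is symmetric. Then $t\ge\tau r/9$, so $\xi r\le9\theta t$. Also $|w(s)|\le\xi r+\theta t$. Hence

$$|F(y+te)|\le\xi(s+t)+2|w(s)|\le3\xi r+3\theta t,$$

$$|F(y)|\le|\psi(r)|+(Mg(s)+\kappa)(r-s)\le3\xi r+(Mg(s)+2\theta)t.$$

Altogether $q(y;e,p\cdot e,\rho)\le K\sqrt{g(s)}+59\theta$. With (2.5), this gives

$$\Delta(y;e,p\cdot e,\rho)\le2K\sqrt\theta+59\theta\le3K\sqrt\theta.$$

Q.E.D.

(2.6) LEMMA. *Let $T=(W,e,\lambda,\delta,\sigma)$ be a trap with $e\in D^*$, and let $0<\epsilon\le1$. There are a trap $T'=(W',e',\lambda',\delta',\sigma')$ and a vector $p$ such that:*

(1) *$e'\in D^*$, $W'$ is the intersection of $W$ with an open ball, and $S(T')\subset S(T)$.*

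(2) *$p\cdot e\ge\Phi_T(e)-2\epsilon$.*

(3) *For every $x\in W'\cap\operatorname{cl}S(T')$,*

$$\limsup_{h\to0}|f(x+h)-f(x)-p\cdot h|/|h|\le2\epsilon.$$

PROOF. Write $\Phi=\Phi_T$. By (1.7) we may choose $e'\in D^*$, at which $\Phi$ is differentiable, so that

$$|e-e'|<\epsilon,\qquad|e-e'|+|\lambda-\Phi(e')|<(\sigma/4K)^2.$$

Put $p=\nabla\Phi(e')$ and $\lambda'=\Phi(e')=p\cdot e'$. Then $|p|\le1$, and (2) holds. Choose $\theta\in(0,1/24]$ so small that $3K\sqrt\theta\le\sigma/2$ and

$$\Phi(u)-p\cdot u<\epsilon\theta/24\quad\text{whenever }|u-e'|\le\theta. \tag{2.7}$$

Put $\tau=\epsilon\theta/3$ and $\sigma'=\tau\theta$, so that $\sigma'\le\sigma/2$.

Take $x_0\in S(T)$ with $\nabla f(x_0)\cdot e'>\lambda'-(\sigma'/4K)^2$, and then $\rho\in(0,\delta]$ with $q(x_0;e',\lambda',2\rho)<\sigma'$. Let $O$ be the ball that (2.3) gives for $x_0$ and $\rho$. Set $W'=W\cap O$ and $\delta'=2\rho$. By (2.3), $S(T')\subset S(T)$, whence $\Phi_{T'}(e')\le\lambda'$. Since $x_0\in S(T')$, we see that $T'$ is a trap and that (1) holds.

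Let $x\in W'\cap\operatorname{cl}S(T')$. Then $q(x;e',\lambda',2\rho)\le\tau\theta$. Define $F$ as in (2.4), and suppose that $|F(x+h)|>2\epsilon|h|$ for arbitrarily small $h$. For such an $h$, put $r=|h|/\theta$ and

$$\gamma_z(t)=x+te'+(1-|t|/r)h+z\qquad(|t|\le r,\ |z|<\tau\theta r).$$

Then $|F(\gamma_z(0))|>6\tau r-2\tau\theta r>3\tau r$.

These curves lie within $2r$ of $x$, which is a point of density of $W'$. The time that $\gamma_z$ spends outside $W'$, averaged over $z$, is therefore $o(r)$. So for small $h$, Lemma (2.4) applies to one of the curves. The resulting point $y$ belongs to $S(T)$ by (2.3). Hence

$$\Phi(u)\ge\nabla f(y)\cdot u\ge p\cdot u+\tau/8$$

for some $u$ with $|u-e'|\le\theta$. This contradicts (2.7), and (3) is proved. Q.E.D.

(2.8) LEMMA. *Let $T=(W,e,\lambda,\delta,\sigma)$ be a trap, let $U$ be accessible in $W$ along $e$, and let $N$ be a null set. There is $y\in(S(T)\cap U)\setminus N$ with $\nabla f(y)\cdot e>\lambda-(\sigma/4K)^2$.*

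PROOF. Take $x\in S(T)$ such that $p=\nabla f(x)$ satisfies $p\cdot e>\lambda-(\sigma/4K)^2$. Choose $\theta=\tau\in(0,1/24]$ with

$$3K\sqrt\theta\le\sigma/2,\qquad p\cdot e-4\theta>\lambda-(\sigma/4K)^2.$$

Choose $\rho\in(0,\delta]$ with $q(x;e,p\cdot e,2\rho)\le\theta^2$, and let $O$ be given by (2.3). Accessibility, with $\theta^2/9$ in place of $\theta$ and $r$ small, provides a curve to which (2.4) applies with the full set $W\cap U\cap O$. The point so obtained lies in $S(T)$ by (2.3). Q.E.D.

PROOF OF THEOREM (2.2). Properties (a) and (b) survive when we adjoin to $\mathcal W$ the intersections of its members with open sets, and we do so. We may assume that $W\cap B$ is nonempty. Let $\lambda_0$ be the supremum of $\nabla f\cdot v$ over $W\cap B\cap\Omega_f$. Then $T_0=(W\cap B,v,\lambda_0,1,3)$ is a trap, because $q\le2$. Fix $\epsilon\in(0,1]$.

Suppose we have a trap $T_{j-1}$ whose set belongs to $\mathcal W$ and whose direction belongs to $D^*$. Apply (2.6), with $2^{-j}\epsilon$ in place of $\epsilon$, to obtain $T'$ and a vector $p_j$. Apply (2.8) to $T'$ and $U_j$, taking for $N$ the exceptional subset of $W'$ in (a). The resulting point $y$ lies in a bounded set $W_j\in\mathcal W$ with $\operatorname{cl}W_j\subset W'\cap U_j$. Let $T_j$ be $T'$ with $W'$ replaced by $W_j$. It is a trap, since $S(T_j)=S(T')\cap W_j$ contains $y$.

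The sets $\operatorname{cl}S(T_j)$ are compact, nonempty and decreasing. A common point $x$ lies in $A\cap W\cap B$, and by (2.6),

$$\limsup_{h\to0}|f(x+h)-f(x)-p_j\cdot h|/|h|\le2^{1-j}\epsilon\quad\text{for all }j.$$

Thus the $p_j$ converge, and their limit is $\nabla f(x)$. Finally,

$$\nabla f(x)\cdot v\ge p_1\cdot v-\epsilon\ge\lambda_0-2\epsilon.$$

Q.E.D.

(2.9) COROLLARY. *Let $A$ be the intersection of a sequence of open sets, and let $D$ be a closed set of directions passable for each of them. Then $D^*\subset V(A)$. In particular, $D(A)^*\subset V(A)$ for every $G_\delta$ set $A$.*

PROOF. Take $\mathcal W=\{R^n\}$ and use (1.4). Q.E.D.

The $G_\delta$ hypothesis cannot be dropped. If $A$ is the union of the lines $\ell_i$ through pairs of rational points, then $D(A)=S^{n-1}$. But a convergent series of positive multiples of the distances to the $\ell_i$ is a convex Lipschitz function that is differentiable nowhere on $A$.

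3\. **Functions without gradients.** We say that $A$ is *invariant* if $A+a=A$ for all $a$ in some dense subgroup of $R^n$. In this section $A$ is an invariant set, not assumed to be measurable.

(3.1) THEOREM. *If $A$ is invariant, then $V(A)\subset D(A)^*$. If moreover $D(A)$ is thin, there is a Lipschitz function that is differentiable at no point of $A$.*

We shall use the following fact several times. Suppose a continuous function on a convex set is locally Lipschitz with constant $L$ on a relatively open subset, and agrees elsewhere with a function having Lipschitz constant $L$. Then it has Lipschitz constant $L$. (Divide a segment at its first and last points outside the open subset.)

The first lemma says that, as far as the gradients on $A$ are concerned, only the directions in $D(A)$ obstruct the approximation of a linear function.

(3.2) LEMMA. *Let $C\subset L\mathbb B$ be a compact convex set with $0$ in its interior, and let $h$ be its support function. Let $f(y)=p\cdot y$, where $|p|\le L$ and $p\cdot e\le h(e)$ for all $e\in D(A)$. Given an open set $W$, a positive continuous function $\omega$ on $W$, and $\eta>0$, there is a locally Lipschitz $g$ on $W$ such that*

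$$|g-f|\le\omega,\qquad\partial g\subset(L+\eta)\mathbb B\ \text{ on }W,\qquad\partial g\subset C+\eta\mathbb B\ \text{ on }A\cap W. \tag{3.3}$$

PROOF. Choose $c>0$ with $c\mathbb B\subset C$. For an open set $U\supset A$, let $d_U(a,b)$ be the infimum, over Lipschitz curves from $a$ to $b$, of

$$\int_{\{\gamma\in U\}}h(\gamma')\,dt+\int_{\{\gamma\notin U\}}L|\gamma'|\,dt. \tag{3.4}$$

The functions $d_U$ satisfy the triangle inequality and $h(b-a)\le d_U(a,b)\le L|b-a|$. They increase as $U$ decreases, so they converge to their supremum uniformly on bounded sets. By invariance and continuity, this supremum has the form $\nu(b-a)$, where $\nu$ is subadditive.

We first show that $\nu$ is sublinear. By subadditivity, $\nu(tu)/t$ tends to a limit $\nu_0(u)\ge\nu(u)$ as $t\downarrow0$. The convergence is uniform for unit $u$, and $\nu_0$ is sublinear. Fix $u$, and put $\ell=(\nu(u)+1)/c$. Given $k$, choose $U$ so that $d_U(a,b)\ge\nu(b-a)-k^{-2}$ for $a,b\in\ell\mathbb B$. Take a curve from $0$ to $u$ for which (3.4) is at most $\nu(u)+1/k$. Its length is at most $\ell$. Cut it into $k$ arcs of equal length, with chords $u_i$. Then, as $k\to\infty$,

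$$\nu(u)+2/k\ge\sum\nu(u_i)\ge\sum\nu_0(u_i)-o(1)\ge\nu_0(u)-o(1).$$

So $\nu=\nu_0$, and $\nu$ is the support function of a compact convex set $C'$ with $C\subset C'\subset L\mathbb B$.

Next we show that (3.3) can be achieved for any locally Lipschitz $f$ on $W$ with $\partial f\subset C'$. On a closed ball $B\subset W$ we have $f(z)-f(y)\le\nu(z-y)$. Hence $f$ is the uniform limit on $B$ of the functions

$$z\mapsto\min_{y\in B}\,[f(y)+d_U(y,z)].$$

Their generalized gradients lie in $L\mathbb B$ everywhere, and in $C$ on $U$. Let $\{\chi_i\}_{i\ge1}$ be a locally finite smooth partition of unity on $W$, with each support inside such a ball. Choose approximations $g_i$ of this kind with $|g_i-f|\le\omega$ and $|g_i-f||\nabla\chi_i|\le2^{-i}\eta$ on the support of $\chi_i$. Put $g=\sum\chi_ig_i$. Almost everywhere,

$$\nabla g=\sum\chi_i\nabla g_i+\sum(g_i-f)\nabla\chi_i.$$

By [2, (1.11)], $\partial g(y)\subset\sum\chi_i(y)\partial g_i(y)+\eta\mathbb B$, and (3.3) follows.

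It remains to prove that $p\in C'$. The body $\{\nu\le1\}$ is the closed convex hull of its exposed points [11, Theorem 18.7]. So we need only show that $p\cdot v\le\nu(v)$ when $|v|=1$ and $v/\nu(v)$ is exposed. This is clear if $\nu(v)=L$. It is also clear if $v\in D(A)$, since $h\le\nu$. We suppose that $\nu(v)<L$ and prove that $v\in D(A)$.

Let $U\supset A$ be open, let $b=a+tv$ with $t>0$, and define $\bar d$ as in (3.4) with $\nu$ in place of $h$. The function $f_1=\bar d(a,\cdot)$ has Lipschitz constant $L$, and $\partial f_1\subset C'$ on $U$. Apply the preceding step to $f_1$ on $U$, with $\omega=\eta\min(1,\operatorname{dist}(\cdot,U^c))$, and extend the resulting $g$ by $f_1$ outside $U$. Then $g$ has Lipschitz constant $L+\eta$. By upper semicontinuity, $\partial g\subset C+2\eta\mathbb B$ on an open set $U'\supset A$. Integration along curves gives

$$g(b)-g(a)\le(1+2\eta/c)\,d_{U'}(a,b)\le(1+2\eta/c)\,\nu(b-a).$$

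Letting $\eta\to0$, we find $\bar d(a,b)\le t\nu(v)$.

Since $v/\nu(v)$ is exposed, there is $\zeta$ with $\zeta\cdot u\le\nu(u)$ for all $u$, and with equality only on the ray through $v$. Take a minimizing sequence of curves for $\bar d(a,b)$, parametrized by arc length. Their lengths are bounded. Subtracting $\int\zeta\cdot\gamma'=t\nu(v)$, we obtain

$$\int_{\{\gamma\in U\}}(\nu(\gamma')-\zeta\cdot\gamma')+\int_{\{\gamma\notin U\}}(L-\zeta\cdot\gamma')\to0.$$

Both integrands are at least $\nu(\gamma')-\zeta\cdot\gamma'$, which is nonnegative and vanishes only when $\gamma'=v$. Hence $\int|\gamma'-v|\to0$. The second integrand is at least $L-\nu(v)-|\zeta||\gamma'-v|$, so the time spent outside $U$ also tends to 0. Thus $v$ is passable for $U$. Q.E.D.

We now combine this with the construction by pyramids that is familiar from differential inclusions [4].

(3.5) LEMMA. *Let $R\ge1$, let $Z\subset R\mathbb B$ be finite and nonempty, and let $p\in R\mathbb B$ satisfy*

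$$p\cdot e\le\max_{z\in Z}z\cdot e\quad\text{for all }e\in D(A).$$

*Let $f$ be affine with gradient $p$ on an open set $W$, let $\omega$ be positive and continuous on $W$, and let $0<\eta\le1$. There is a function $g$ on $W$, locally Lipschitz with constant $4R$, such that $|g-f|\le\omega$ and the following holds. If $g$ is differentiable at a point of $A\cap W$, then it is affine near that point, with gradient within $\eta$ of $Z$.*

PROOF. Let $Z'$ be obtained by adding to the points of $Z$ the $2n$ vectors of length $\eta$ along the axes, and let $h'$ be the support function of $Z'$. Put $\eta'=\eta/(4\sqrt n)$, so that $\operatorname{co}Z'\supset\operatorname{co}Z+4\eta'\mathbb B$.

Fix $z_0\in Z$. Apply (3.2) to $p-z_0$, with $C=\operatorname{co}Z-z_0+\eta'\mathbb B$, $L=2R+\eta'$, and tolerances $\omega/2$ and $\eta'$. On adding back an affine function with gradient $z_0$, we obtain $g_1$, locally Lipschitz with constant $4R$, with $|g_1-f|\le\omega/2$. By upper semicontinuity, $\partial g_1\subset\operatorname{co}Z+3\eta'\mathbb B$ on an open set $W_1$ with $A\cap W\subset W_1\subset W$.

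For $x\in W_1$, let $B_x$ be the open ball about $x$ of radius $r_x=\frac12\min(1,\operatorname{dist}(x,W_1^c))$. Choose $\epsilon_x>0$ less than $\eta'r_x$, and less than the infimum over $B_x$ of $\frac12\min(\omega,\operatorname{dist}(\cdot,W_1^c))$. On $\operatorname{cl}B_x$,

$$a_x(y):=g_1(x)+h'(y-x)-\epsilon_x\ \ge\ g_1(y)+\eta'|y-x|-\epsilon_x.$$

Thus $O_x=\{y\in B_x:a_x(y)<g_1(y)\}$ is an open neighborhood of $x$, and $a_x=g_1$ on its boundary.

Exhausting $W_1$ by compact sets, select a locally finite family of the $O_x$ that covers $W_1$. On $W_1$, let $g(y)$ be the least of the $a_x(y)$ for which a selected $O_x$ contains $y$. On $W\setminus W_1$, let $g=g_1$. Since $g<g_1$ on $W_1$, no $a_x$ is active near the boundary of $O_x$. So near each point of $W_1$, $g$ is a minimum of finitely many maxima of affine functions with gradients in $Z'$. Such a function is affine near any point where it is differentiable. The choice of $\epsilon_x$ gives continuity of $g$ and the bound $|g-f|\le\omega$, and the Lipschitz bound follows. Q.E.D.

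PROOF OF THEOREM (3.1). Let $v$ be a unit vector not in $D(A)^*$, and put $D=D(A)\cup\{v\}$. A single point is thin, so $D\cap\Sigma$ is thin for some neighborhood $\Sigma$ of $v$ in the sphere. If $D(A)$ is thin, we take $\Sigma=S^{n-1}$. Let $\phi_1$ be sublinear and nondifferentiable on $D\cap\Sigma$. The norm

$$\phi(u)=\phi_1(u)+\phi_1(-u)+|u|$$

is also nondifferentiable there. It is the support function of a compact convex set $C\supset\mathbb B$.

We assign to each $e\in D$ a vector $s(e)\in\partial\phi(e)$ and an integer *level* $m(e)$. If $e\in\Sigma$, we choose $s(e)$, a vector $b(e)$, and $m(e)\ge1$ so that

$$s(e)\pm b(e)\in\partial\phi(e),\qquad|b(e)|\ge1/m(e).$$

If $e\notin\Sigma$, we take any $s(e)\in\partial\phi(e)$ and put $m(e)=0$. Choose $\beta\in(0,1]$ with $e\cdot v\le1-\beta$ for all unit $e\notin\Sigma$. Because of the summand $|u|$ in $\phi$,

$$s(e)\cdot v\le\phi(v)-\beta\quad\text{if }m(e)=0. \tag{3.6}$$

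Choose $\alpha>0$ so small that $\exp(8\alpha)\le2$ and

$$\exp(8\alpha)(\phi(v)-\beta)+\alpha\le\phi(v)-\beta/2.$$

For integers $m,i\ge0$, put $\eta_{m,i}=\alpha2^{-m-i}$ and

$$O_{m,i}=\bigcup_{m(e)=m}\{u\in S^{n-1}:(1+\eta_{m,i})\,s(e)\cdot u>\phi(u)\}.$$

This is an open subset of the sphere containing every $e$ of level $m$.

A *counter* is a sequence $c=(c_0,c_1,\dots)$ of nonnegative integers, all but finitely many of them zero. It will record how often each level has been used. Put

$$\kappa(c)=\prod_m\prod_{i<c_m}(1+\eta_{m,i})^2\le\exp(8\alpha).$$

Since $D$ is compact, there is a least integer $\bar m(c)$ such that the sets $O_{m,c_m}$, $m\le\bar m(c)$, cover $D$. Let $R=1+2\max\{|\zeta|:\zeta\in C\}$.

We construct functions $f_k$ with Lipschitz constant $4R$, and decreasing open sets $G_k$, such that $f_k$ is affine on each component of $G_k$. For even $k$, each component carries a counter $c$, and the gradient of $f_k$ there lies in $\kappa(c)C$. We begin with $G_0=R^n$, $c=0$, and $f_0(y)=p_0\cdot y$, where $p_0\in\partial\phi(v)$.

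The function $f_{k+1}$ equals $f_k$ outside $G_k$. On each component of $G_k$ it is obtained from (3.5), with

$$\omega=\omega_k=2^{-k}\min(1,\operatorname{dist}(\cdot,G_k^c))^2$$

and with $Z$ and $\eta$ as specified below. By a *piece* we mean a component of the open subset on which $f_{k+1}$ is locally affine with gradient within $\eta$ of $Z$.

Let $k$ be even, and consider a component with counter $c$ and gradient $p$. Finitely many of the sets in the definitions of the $O_{m,c_m}$, $m\le\bar m(c)$, cover $D$. For each corresponding $e$, of level $m$, put

$$z(e)=\kappa(c)(1+\eta_{m,c_m})\,s(e).$$

Let $Z$ consist of these points. For $u\in D$ we have $p\cdot u\le\kappa(c)\phi(u)\le\max_Z z\cdot u$, so (3.5) applies. We take $\eta=\frac12\min\{\eta_{m,c_m}:m\le\bar m(c)\}$. Label each piece with an $e$ such that its gradient $p'$ is within $\eta$ of $z(e)$. Pieces whose label has level 0 are called *terminal*, and on them (3.6) gives

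$$p'\cdot v\le\phi(v)-\beta/2. \tag{3.7}$$

The remaining pieces make up $G_{k+1}$.

On such a remaining piece, with label $e$ of level $m\ge1$, we next use $Z=\{p'+b(e),\,p'-b(e)\}$ and the same $\eta$. The hypothesis of (3.5) is evident. The new pieces make up $G_{k+2}$, and each receives the counter $c'$ obtained by increasing $c_m$ by 1. The gradient $p''$ on a new piece is within $2\eta\le\eta_{m,c_m}$ of one of the points $z(e)\pm b(e)$. These points lie in $\kappa(c)(1+\eta_{m,c_m})C$, and $\mathbb B\subset C$. Hence

$$p''\in\kappa(c')C,\qquad|p''-p'|\ge1/(2m). \tag{3.8}$$

This completes the construction. The $f_k$ converge to a Lipschitz function $f$, and $|f-f_k|\le2\omega_k$.

Let $x\in A\cap\Omega_f$. We claim that $x$ cannot lie in every $G_k$. Suppose it does, and consider the successive counters of the components containing $x$. Assume first that each entry $c_m$ has a finite limit $c_m^\infty$. The sets $O_{m,c_m^\infty}$ cover $D$, and so do those with $m\le m_1$, for some $m_1$. Once the entries with $m\le m_1$ have reached their limits, we have $\bar m(c)\le m_1$. The next step then increases one of these entries, which is absurd.

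So some level $m\ge1$ is used infinitely often. By (3.8), the gradients $p_k=\nabla f_k(x)$ satisfy $|p_{k+1}-p_k|\ge1/(2m)$ for infinitely many $k$. Put $r_k=\min(1,\operatorname{dist}(x,G_k^c))$. These numbers decrease. Since $|f_{k+1}-f_k|\le2^{-k}$, we have $r_{k+1}|p_{k+1}-p_k|\le2^{-k}$, whence $r_k\to0$. On the ball of radius $r_k$ about $x$, the function $f_k$ is affine and $|f-f_k|\le2^{3-k}r_k^2$. Since $f$ is differentiable at $x$, it follows that $p_k\to\nabla f(x)$. This contradiction proves the claim.

Let $k$ be the first index with $x\notin G_k$. Then $|f(y)-f_k(y)|\le2|y-x|^2$, so $f_k$ is differentiable at $x$, with the same gradient as $f$. By (3.5), $x$ lies in a piece, and this piece must be terminal.

If $D(A)$ is thin there are no terminal pieces, so $A\cap\Omega_f$ is empty. In general, (3.7) gives $\nabla f\cdot v\le\phi(v)-\beta/2$ on $A\cap\Omega_f$. But $f-f_0$ is bounded, so the supremum of $\nabla f\cdot v$ over $\Omega_f$ is at least $p_0\cdot v=\phi(v)$. Hence $v\notin V(A)$. Q.E.D.

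4\. **Universal sets.** The two preceding sections fit together exactly.

(4.1) THEOREM. *Let $A\subset R^n$, $n\ge2$, be a $G_\delta$ set invariant under a dense group of translations. Then*

$$V(A)=D(A)^*.$$

*Moreover, the following are equivalent:*

(1) *Every Lipschitz function is differentiable at some point of $A$.*

(2) *There is a unit vector $v$ such that, for every Lipschitz $f$ and every $x$, the value $f^\circ(x;v)$ is the upper limit of $\nabla f(y)\cdot v$ as $y\to x$ in $A\cap\Omega_f$.*

(3) *$D(A)$ is not thin.*

PROOF. The equality combines (2.9) and (3.1). With (1.7), it shows that (2) and (3) are equivalent. Clearly (2) implies (1), and (1) implies (3) by (3.1). Q.E.D.

The next two consequences concern sets that need not be invariant. We write $Q^n$ for the group of rational points.

(4.2) COROLLARY. *Let $A$ be any $G_\delta$ set. Every countable intersection of translates of $A$ is universal iff $D(A)$ is not thin.*

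PROOF. Passability is unaffected by translation, so (2.9) gives the sufficiency. For the necessity, apply (3.1) to the invariant set $\bigcap\{A+a:a\in Q^n\}$, which is contained in $A$. Q.E.D.

(4.3) COROLLARY. *Let $A$ be an $F_\sigma$ set, for example a compact set, and let $D\subset S^{n-1}$ be closed. Suppose that every curve $\gamma$ parametrized by arc length satisfies $\gamma'(t)\in D$ for almost all $t$ with $\gamma(t)\in A$. Then $D(A+Q^n)\subset D$. Consequently, if $A$ is universal, then $D$ is not thin.*

PROOF. Write $A+Q^n$ as a union of compact sets $H_1,H_2,\dots$, each contained in a translate of $A$. Let $v$ be a unit vector not in $D$. Choose $\theta\in(0,1)$ such that $u/|u|\notin D$ whenever $|u-v|\le\theta$.

The Lipschitz curves on $[-1,1]$ from $-v$ to $v$ with $|\gamma'-v|\le\theta$ form a compact family in the uniform topology, and each spends zero time in $H_i$. By compactness there is an open set $U_i\supset H_i$ in which each of them spends time less than $2^{-i}$. By (1.4), $v$ is not passable for $\bigcup U_i$. The last assertion follows from (3.1), applied to $A+Q^n$. Q.E.D.

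REMARK. The theorem of Maleva and Preiss [9] allows the hyperplane of directions to vary from point to point, and is not contained in (4.3). On the other hand, (4.3) admits sets of directions that lie in no finite union of hyperplanes.

(4.4) COROLLARY. *Let $D_0$ be a countable set of unit vectors, and let $Z$ be the union of the lines through rational points with directions in $D_0$. Every $G_\delta$ set containing $Z$ is universal iff the closure of $D_0$ is not thin.*

PROOF. Let $D$ be the closure of $D_0\cup(-D_0)$. It is thin iff the closure of $D_0$ is. Clearly $D\subset D(Z)$. A curve is tangent to a line at almost all times when it lies on that line, so (4.3) gives $D(Z)=D$. The sufficiency now follows from (2.9).

For the necessity, recall that the directions not passable for a given open set form an open subset of the sphere. Hence there are countably many open sets $U_i\supset Z$ such that each direction outside $D$ fails to be passable for one of them. The intersection $A$ of all rational translates of the $U_i$ is an invariant $G_\delta$ set containing $Z$, and $D(A)=D$. Apply (4.1). Q.E.D.

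The proof shows that every closed symmetric set of directions occurs as $D(A)$ in (4.1). When $D_0$ is dense, we recover Preiss's theorem on $G_\delta$ sets containing a dense family of lines [10]. In the plane, a dense subset of any Cantor set of directions is already enough, while a closed countable set is not. For $n=3$, the arcs described after (1.7) show that the answer is not decided by the dimension of the set of directions.

We also record which $F_\sigma$ sets may be discarded in the definition of $\partial f$.

(4.5) COROLLARY. *Let $E$ be the union of closed sets $H_1,H_2,\dots$. The following are equivalent:*

(1) *For every Lipschitz $f$ and every $x$, $\partial f(x)$ is the convex hull of the limits of gradients taken outside $E$.*

(2) *Every direction is passable for the complement of each $H_i$.*

PROOF. That (1) implies (2) follows from (1.5). The converse is (2.9) with $D=S^{n-1}$. Q.E.D.

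The implication from (2) to (1) is essentially contained in [10, §6].

5\. **Sets of positive measure.** Godefroy asked whether every set of positive measure contains a universal set of measure 0. The question is recorded by Dymond [6], who settled the case of products of linear sets. Theorem (2.2) gives the general case. It also shows that the null sets of [2, (1.11)] can be avoided while using only the gradients on a set of dimension at most one.

(5.1) THEOREM. *Let $P\subset R^n$, $n\ge2$, be measurable and of positive measure. There is a $G_\delta$ set $G$ of Hausdorff dimension at most one such that, for every Lipschitz $f$, every unit vector $v$ and every open ball $B$,*

$$\sup\{\nabla f(y)\cdot v:y\in P\cap G\cap B\cap\Omega_f\}\ \ge\ \operatorname*{ess\,sup}_{P\cap B}\ \nabla f\cdot v.$$

*In particular, $P\cap G$ is universal. If the complement of $P$ has measure 0, then $V(P\cap G)=S^{n-1}$.*

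PROOF. By the density theorem, $P$ contains a full set $P_0$ with $\mu(P\setminus P_0)=0$. For any full set $W$, choose a sequence of compact subsets covering almost all of $W$, and call their sets of density points the *children* of $W$. The children are full, their closures lie in $W$, and they cover almost all of $W$. Let $\mathcal W$ consist of $P_0$ and all its descendants. This family is countable and satisfies hypothesis (a) of (2.2).

For $W\in\mathcal W$ and $k\ge1$, consider the nondegenerate segments having less than the fraction $1/k$ of their length outside $W$. Select a countable subfamily that is dense with respect to the positions of the endpoints. The union of all the selected segments has Hausdorff dimension at most one. It is therefore contained, for each $j$, in an open set $U_j$ that is a union of balls whose radii $r_i$ satisfy $\sum r_i^{1+1/j}<1/j$. The set $G=\bigcap U_j$ has Hausdorff dimension at most one.

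We verify hypothesis (b) with $D=S^{n-1}$. Let $x\in W\in\mathcal W$, let $e$ be a unit vector, and let $\theta>0$. Choose $k>2/\theta$. Since $x$ is a point of density of $W$, averaging over $z$ shows that for all small $r$ there is $z$, with $|z|<\theta r/2$, such that the segment from $x+z-re$ to $x+z+re$ has less than the fraction $1/k$ of its length outside $W$.

Some segment selected for $W$ and $k$ has its endpoints within $\theta r/2$ of these two points. It lies in every $U_j$. Parametrized affinely on $[-r,r]$, it meets the requirements of (2.1).

The asserted inequality is now Theorem (2.2) with $W=P_0$. The last statement follows from it together with [2, (1.11)]. Q.E.D.
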